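# Mixing flows yield smooth single-output reservoirs that are universal under ensemble averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed reservoir with a finite-dimensional output cannot uniformly approximate all fading-memory systems if it has fading memory itself. Sugiura et al. obtained a discontinuous universal reservoir from the axiom of choice and suggested that chaos is the source of universality. We prove a precise form of this suggestion for differential equations whose readout is averaged over identical copies with random initial states. Inputs are bounded and uniformly Lipschitz, and errors are measured after a washout time. First, if one readout per target and accuracy works for all initial densities, then the reservoir is sensitive to its initial state under every input. Second, every smooth flow on a compact manifold with a mixing measure other than a point mass yields such a reservoir. The flow modulates the input of one leaky integrator through a generic smooth mask, and one suitably chosen smooth scalar output is observed. Only a polynomial in one variable is trained. Third, among reservoirs in Euclidean space whose permitted ensembles include a mixing steady state, the smallest possible state dimension is three. We give no bound on the readout degree or the ensemble size.

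**Keywords** Reservoir computing, Universal approximation, Chaos, Mixing flow, Ensemble average

---

In reservoir computing (RC), an input drives a fixed dynamical system, and a static readout of that system is fitted to a target [1,2]. The dynamical part is never adjusted, so it can be a physical device [3]. This raises the question of whether one fixed device can serve every target at every accuracy.

Most universality theorems allow the reservoir to depend on the target or the accuracy. This applies to linear filters with polynomial readouts [4], echo state networks [5], and stochastic reservoirs read through their outcome probabilities [6]. A recent theorem concerns a single optical device, but the number of field modes in use grows with the accuracy [7].

Sugiura et al. [8] studied a reservoir that is completely fixed. They proved that finitely many outputs with fading memory cannot separate all inputs. They also obtained a universal single-output reservoir as a right inverse of a space-filling curve. It satisfies their neighborhood separation property [9], which is necessary and sufficient for universality [10]. However, this reservoir is a discontinuous operator and is not given by a dynamical equation. They suggested that chaos lies behind its universality. The role of chaos is unclear from single trajectories: in the experiments of Roig et al. [11], separation deteriorates in the strongly unstable regime.

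Chaotic devices can also be used by averaging. Nakamura et al. [12] proposed ensemble RC, in which identical systems receive a common input and the readout is a linear combination of ensemble averages, such as averages of powers of the output. They gave conditions under which averaging removes temporal fluctuations, and they numerically recovered input memory from chaotic systems. They did not prove universality. The usual Stone–Weierstrass argument does not apply directly, because a product of averages need not be an average. In particular, it is not enough that different inputs give different output distributions.

We prove three results for this model. Theorem 1 shows that a universal reservoir must spread every ensemble, however narrow, to a fixed size under every input. Theorem 2, the main result, builds a smooth universal single-output reservoir from any smooth flow on a compact manifold with a nontrivial mixing measure. Theorem 3 shows that three state variables suffice, and that fewer do not suffice if the permitted ensembles include a mixing steady state. The three-dimensional example has zero entropy at rest, so positive entropy is not required.

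Thus, at the cost of an average and a washout time, the operator in [8] can be replaced by a smooth differential equation. The output remains scalar, the readout remains a polynomial in one variable, and the error remains uniform over inputs. To our knowledge, this is the first such theorem for a fixed smooth finite-dimensional differential equation.

Several ingredients have precedents. Chaotic input masks have been used in optical RC [13]. Superpositions of nonlinear functions of linear features underlie ridge approximation [14] and infinite-dimensional RC [15]. Genericity is understood in the sense of Baire category, as in Takens' theorem [16]. The difficulty here is that the available features are indexed by a finite-dimensional state, and a small change of the mask changes all of them only slightly. We overcome this by continuing the mask to complex time, using kernels similar to those in Carleman's continuation formulas [17].

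We first define the model and prove the necessary condition. We then construct the reservoir and determine the smallest dimension.

## Ensemble reservoir computing represented by differential equations

### Definition of universality

Fix $K>0$ and a compact convex set $A\subset\mathbb R^n$ with at least two points. Let $U$ and $V$ be the sets of $K$-Lipschitz functions into $A$ defined on $\mathbb R$ and $(-\infty,0]$, respectively. With the topology of locally uniform convergence, $V$ is compact and metrizable. The history $u_t\in V$ of an input $u\in U$ is given by $u_t(s)=u(t+s)$.

The time-invariant operators with fading memory are exactly those with output $f(u_t)$ for some $f\in C(V)$ [4,8]. We therefore call the elements of $C(V)$ targets. The space $C(V)$ carries the supremum norm.

A reservoir is a system
$$
\dot\xi=G(\xi,u(t)),\qquad y=H(\xi)\qquad(t\ge0) \tag{1}
$$
on a compact set $\Omega\subset\mathbb R^d$ that is forward invariant under all inputs. The map $G$ is locally Lipschitz, and $H$ is continuous with values in a Euclidean space. Compact manifolds are regarded as embedded in Euclidean space. We write $\mathbb P_\nu$ and $\mathbb E_\nu$ for probability and expectation when $\xi(0)$ has distribution $\nu$.

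Let $\lambda$ be a nonzero finite Borel measure on $\Omega$, for example Lebesgue measure. The permitted ensembles are the probability measures $\nu\ll\lambda$, that is, those with a density with respect to $\lambda$.

**Definition 1** Reservoir (1) is *ensemble universal with respect to $\lambda$* if, for every $f\in C(V)$ and $\varepsilon>0$, there is a polynomial $p$ such that every probability measure $\nu\ll\lambda$ satisfies
$$
\limsup_{t\to\infty}\ \sup_{u\in U}\ \bigl|f(u_t)-\mathbb E_\nu\,p(y(t))\bigr|<\varepsilon. \tag{2}
$$

The washout time may depend on $\nu$, but the readout may not. This is an ensemble counterpart of the echo state property. It prevents us from storing a family of different reservoirs in a conserved variable with a specially prepared distribution.

### Sensitivity to initial states is necessary

**Theorem 1** *Suppose that reservoir (1) is ensemble universal with respect to $\lambda$. Then there is $\delta>0$ with the following property. For every probability measure $\nu\ll\lambda$, there is $t_0$ such that*
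$$
\mathbb P_\nu\bigl(|\xi(t)-\xi_*|>\delta\bigr)>\delta
\qquad(t\ge t_0,\ u\in U,\ \xi_*\in\Omega). \tag{3}
$$

The constant $\delta$ does not depend on $\nu$. Hence, two independent copies drawn from an arbitrarily narrow permitted ensemble are more than $\delta$ apart with probability greater than $\delta$ at every sufficiently late time. The proof uses the Borsuk–Ulam theorem, as in the theory of nonlinear widths [18].

**Proof of Theorem 1** Choose $a\in A$ and $e\ne0$ with $a\pm e\in A$. Put $D=d+1$ and $L=\operatorname{diam}(A)/K$. Define targets
$$
f_j(v)=\frac{\bigl(v(-(D-j)L)-a\bigr)\cdot e}{|e|^2}\qquad(1\le j\le D),
$$
and let $p_j$ satisfy (2) for $f_j$ with $\varepsilon=1/4$. Given $\nu$, choose $t_0$ after which all these errors are below $1/4$.

For $u\in U$, $t\ge t_0$, and $c\in[-1,1]^D$, define $u^c\in U$ as follows. It equals $u$ up to time $t$ and takes the value $a+c_je$ at time $t+jL$. It is affine between consecutive nodes and constant after the last one. Then $f_j(u^c_{t+DL})=c_j$.

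Let $\Psi_c:\Omega\to\Omega$ be the transition map from time $t$ to time $t+DL$ under $u^c$. By Gronwall's inequality, $\Psi_c$ is continuous in $c$ and has a Lipschitz constant independent of $u$, $t$, and $c$. The functions $p_j\circ H\circ\Psi_c$ are therefore uniformly bounded and equicontinuous. Consequently, there is $\delta>0$, independent of $\nu,u,t,c,\xi_*$, such that failure of (3) implies
$$
\bigl|\mathbb E_\nu\,p_j(H(\Psi_c(\xi(t))))-p_j(H(\Psi_c(\xi_*)))\bigr|<1/4 .
$$
If (3) fails, we thus have
$$
|c_j-p_j(H(\Psi_c(\xi_*)))|<1/2\qquad\text{for all }c\text{ and }j. \tag{4}
$$
The boundary of $[-1,1]^D$ is a $d$-sphere. By the Borsuk–Ulam theorem, it contains a point $c$ with $\Psi_c(\xi_*)=\Psi_{-c}(\xi_*)$. Applying (4) to $c$ and $-c$ at an index with $|c_j|=1$ gives $2<1$, a contradiction. □

Taking $\lambda$ to be a point mass shows that a trajectory with a fixed initial state is never universal, even after washout. Theorem 1 also excludes every reservoir whose trajectories synchronize under some input.

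## Reservoirs driven by mixing flows

### Reservoir and main theorem

Let $M$ be a compact smooth manifold without boundary, and let $\varphi_t$ be the flow of a smooth vector field $Z$ on $M$. Smooth always means $C^\infty$. An invariant probability measure $\mu$ is *mixing* if
$$
\int\psi_1\,(\psi_2\circ\varphi_t)\,d\mu\ \to\ \int\psi_1\,d\mu\int\psi_2\,d\mu\qquad(t\to\infty)
$$
for all $\psi_1,\psi_2\in L^2(\mu)$. We consider the reservoir
$$
\dot z=Z(z),\qquad \dot x=-x+g(z)\cdot u(t),\qquad y=h_0(z)+h_1(z)\,x, \tag{5}
$$
where $x$ and $y$ are scalars. We call $g:M\to\mathbb R^n$ the mask. The state space is $M\times[-R_0,R_0]$, with $R_0=1+\max_M|g|\max_{a\in A}|a|$.

A subset of $C^\infty(M,\mathbb R^n)$ is *residual* if it contains a countable intersection of open dense sets. By Baire's theorem, residual sets are dense.

**Theorem 2** *Suppose that $\varphi_t$ has a mixing invariant probability measure $\mu$ that is not a point mass. For every $g$ in a residual subset of $C^\infty(M,\mathbb R^n)$, there are $h_0,h_1\in C^\infty(M)$ with the following property. For every $f\in C(V)$ and $\varepsilon>0$, there is a polynomial $p$ in one variable such that reservoir (5) satisfies (2) for every initial distribution under which the distribution of $z(t)$ converges weakly to $\mu$.*

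*In particular, reservoir (5) is ensemble universal with respect to every $\lambda$ whose projection to $M$ is absolutely continuous with respect to $\mu$.*

The functions $g$, $h_0$, and $h_1$ are fixed before the target and accuracy are given. Neither hyperbolicity nor a mixing rate is assumed. For example, the classical Lorenz attractor carries a nontrivial mixing measure [19,20]. Theorem 2 applies to it after the vector field is cut off outside a large ball and $\mathbb R^3$ is compactified.

Until Theorem 2 is proved, we assume its hypothesis and put $\Lambda=\operatorname{supp}\mu$. For $z\in M$, define $X_g(z)\in C(V)$ by
$$
X_g(z)(v)=\int_{-\infty}^0e^s\,g(\varphi_sz)\cdot v(s)\,ds. \tag{6}
$$
This is the steady response of the integrator when the flow is at $z$ and the input history is $v$. It depends continuously on $z$, and on $g$ in the uniform norm. For an open set $O\subset M$ meeting $\Lambda$, let
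$$
S(g,O)=\overline{\operatorname{span}}\,\{X_g(z)^r: z\in O\cap\Lambda,\ r=0,1,2,\dots\}\subset C(V).
$$
Theorem 2 follows from two propositions.

**Proposition 1** *For every $g$ in a residual subset of $C^\infty(M,\mathbb R^n)$, we have $S(g,O)=C(V)$ for all open sets $O$ meeting $\Lambda$.*

**Proposition 2** *Suppose that $g$ has the property in Proposition 1. Then there are $h_0,h_1\in C^\infty(M)$ such that the functionals*
$$
\Phi_p(v)=\int_Mp\bigl(h_0(z)+h_1(z)X_g(z)(v)\bigr)\,d\mu(z), \tag{7}
$$
*where $p$ ranges over polynomials, are dense in $C(V)$.*

We prove them in the next two subsections.

**Proof of Theorem 2** Take $g,h_0,h_1$ from the propositions, and choose $p$ with $\|f-\Phi_p\|<\varepsilon$. The function $t\mapsto X_g(z(t))(u_t)$ solves the equation for $x$ in (5). Hence,
$$
|x(t)-X_g(z(t))(u_t)|\le2R_0e^{-t}. \tag{8}
$$
The integrand in (7) is continuous on $M\times V$. As $v$ varies, it therefore ranges over a compact subset of $C(M)$. Weak convergence of probability measures is uniform on such a subset. Together with (8), this gives
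$$
\sup_{u\in U}|\mathbb E_\nu\,p(y(t))-\Phi_p(u_t)|\to0,
$$
which proves (2).

If $z(0)$ has a bounded density with respect to $\mu$, mixing gives the required weak convergence. An arbitrary density is handled by approximation in $L^1(\mu)$. This proves the last assertion. □

### Generic masks generate all targets

The proof of Proposition 1 uses three lemmas. The first provides an orbit that does not return too quickly to its starting point. Fix a Riemannian distance on $M$ and $\kappa\ge0$ such that $\varphi_t$ is $e^{\kappa|t|}$-Lipschitz. Put $C_0=3\kappa+1$.

**Lemma 1** *There is a point $z_0\in\Lambda$, neither stationary nor periodic, whose forward orbit is dense in $\Lambda$ and for which $z_t=\varphi_tz_0$ satisfies*
$$
\operatorname{dist}(z_t,z_0)\ge e^{-C_0T}\qquad(1\le|t|\le T) \tag{9}
$$
*for infinitely many positive integers $T$.*

**Proof of Lemma 1** We first show that no sequence $s_k\ge1$ satisfies $\varphi_{s_k}\to\mathrm{id}$ uniformly on $\Lambda$. If such a sequence has a finite accumulation point $s$, then $\varphi_s=\mathrm{id}$ on $\Lambda$, and we replace $s_k$ by $ks$. We may thus assume that $s_k\to\infty$. Mixing then gives $\int\psi^2d\mu=(\int\psi\,d\mu)^2$ for every continuous $\psi$. This makes $\mu$ a point mass, contrary to the hypothesis.

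Since $\mu$ is ergodic, some $z_0\in\Lambda$ has a dense forward orbit. By the preceding paragraph, $z_0$ is neither stationary nor periodic.

Suppose that, for every sufficiently large integer $T$, some $s_T\in[1,T]$ satisfies $\operatorname{dist}(z_{s_T},z_0)\le e^{-(2\kappa+1)T}$. Then
$$
\operatorname{dist}(z_{t+s_T},z_t)\le e^{-T}\qquad(0\le t\le2T). \tag{10}
$$
Fix a large integer $T_0$, put $s=s_{T_0}$, and define
$$
E(T)=\max_{0\le t\le T}\operatorname{dist}(z_{t+s},z_t).
$$
We have $E(T_0)\le e^{-T_0}$. For an integer $T\ge T_0$ and $t\in[T,T+1]$, the time $t'=t-s_T$ lies in $[0,T]$. Applying (10) at $t'$ and $t'+s$ gives
$$
E(T+1)\le E(T)+2e^{-T}.
$$
Thus $E(T)\le5e^{-T_0}$ for all $T$. By density of the forward orbit, $\varphi_{s_{T_0}}$ is within $5e^{-T_0}$ of the identity on $\Lambda$. Letting $T_0\to\infty$ contradicts the first paragraph.

Therefore, for infinitely many $T$, we have $\operatorname{dist}(z_t,z_0)>e^{-(2\kappa+1)T}$ on $[1,T]$. The inequality $\operatorname{dist}(z_{-t},z_0)\ge e^{-\kappa t}\operatorname{dist}(z_0,z_t)$ gives (9) for negative times. □

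We fix this orbit. The second lemma shows that $S(g,O)$ also contains features evaluated at complex times. Dot products are extended bilinearly to complex vectors.

**Lemma 2** *Suppose that $m(t)=g(z_t)$ extends to a bounded holomorphic function on a strip $|\operatorname{Im}t|<Y_0$. For $\tau$ in this strip, put*
$$
\mathcal X_g(\tau)(v)=\int_{-\infty}^0e^s\,m(\tau+s)\cdot v(s)\,ds.
$$
*Then $\operatorname{Re}\bigl(\mathcal X_g(\tau)^r\bigr)\in S(g,O)$ for every integer $r\ge0$ and every open set $O$ meeting $\Lambda$.*

**Proof of Lemma 2** The map $\tau\mapsto\mathcal X_g(\tau)^r$ is holomorphic with values in $C(V,\mathbb C)$. For real $\tau$, it equals $X_g(z_\tau)^r$. Moreover, $z_\tau\in O\cap\Lambda$ on some open real interval.

Take a continuous real linear functional that annihilates $S(g,O)$, and extend it complex linearly. Its value on $\mathcal X_g(\tau)^r$ vanishes on that interval and hence on the whole strip. It therefore annihilates the real part as well. The Hahn–Banach theorem gives the assertion. □

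The third lemma provides kernels that sample the input on the negative real axis but are exponentially small on a distant parallel line. Consider a finite sum
$$
\ell(v)=\sum_ja_j\cdot v(t_j),\qquad a_j\in\mathbb R^n,\quad t_j<0. \tag{11}
$$

**Lemma 3** *For each $\ell$ of the form (11), there are $B>1$ and, for all large integers $N$, holomorphic functions $k_N:\{\operatorname{Im}t>-1\}\to\mathbb C^n$ such that*
$$
\int_{-\infty}^0e^s\,k_N(s)\cdot v(s)\,ds\to\ell(v)\quad\text{uniformly on }V, \tag{12}
$$
$$
|k_N(s+i\alpha)|\le\Bigl(\frac B{1+\alpha}\Bigr)^Ne^{\alpha^2-s^2}\qquad(s\in\mathbb R,\ \alpha\ge-1/2). \tag{13}
$$

**Proof of Lemma 3** Choose $L\ge1$ with $L\ge|t_j|$ for all $j$, and put
$$
P=L(2-i),\qquad \rho_j(t)=\frac{t-t_j}{t-P},\qquad w_j(t)=1-\rho_j(t)^2.
$$
For real $s\le0$, we have $|\rho_j(s)|<1$ and $|\arg(P-s)|\le\arctan(1/2)$. The latter implies $\operatorname{Re}(\rho_j(s)^2)\ge\frac35|\rho_j(s)|^2$. Thus
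$$
|w_j(s)|^2\le1-\tfrac15|\rho_j(s)|^2.
$$
Since $|t_j-P|\le4L$, there is $c>0$ such that
$$
|w_j(s)|^N\le\exp\bigl(-cN\min\{(s-t_j)^2,1\}\bigr)\qquad(s\le0). \tag{14}
$$

Let $I_{j,N}=\int_{-\infty}^0e^{s-s^2}w_j(s)^Nds$. By (14), the region $|s-t_j|\ge1$ contributes $O(e^{-cN})$. In the remaining region, substitute $s=t_j+s'/\sqrt N$ and use dominated convergence. This gives
$$
\sqrt N\,I_{j,N}\to e^{t_j-t_j^2}\int_{\mathbb R}\exp\Bigl(-\frac{s'^2}{(t_j-P)^2}\Bigr)ds'\ne0.
$$
The Gaussian integral converges and is nonzero because $(t_j-P)^{-2}$ has positive real part. For large $N$, define
$$
k_N(t)=e^{-t^2}\sum_j\frac{a_j\,w_j(t)^N}{I_{j,N}}.
$$
By (14), the error in (12) is at most
$$
\sum_j\frac{K|a_j|}{|I_{j,N}|}\int_{-\infty}^0e^{s-s^2}|w_j(s)|^N|s-t_j|\,ds=O(N^{-1/2}).
$$

If $\operatorname{Im}t=\alpha\ge-1/2$, then $|t-P|\ge1+\alpha$. Hence $|1-\rho_j(t)|\le4L/(1+\alpha)$ and $|1+\rho_j(t)|\le10L$. It follows that $|w_j(t)|\le40L^2/(1+\alpha)$. Since $|I_{j,N}|^{-1}=O(\sqrt N)$, (13) holds for a sufficiently large $B$. □

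**Proof of Proposition 1** Restrict $a_j$ and $t_j$ in (11) to rational values. The resulting functionals form a countable vector space over $\mathbb Q$ and separate the points of $V$. By polarization, the real span of their powers is an algebra containing the constants. It is dense in $C(V)$ by the Stone–Weierstrass theorem.

For such an $\ell$, an integer $r\ge1$, a rational $\varepsilon>0$, and a member $O$ of a countable base of $M$ that meets $\Lambda$, put
$$
\mathcal G(O,\ell,r,\varepsilon)=\{g:\operatorname{dist}(\ell^r,S(g,O))<\varepsilon\}.
$$
It suffices to show that each of these sets is open and dense. Membership is witnessed by a finite combination of powers of (6), so openness follows from continuity in $g$. For density, fix a mask $\bar g$ and an integer $q\ge0$. We find members of the set arbitrarily close to $\bar g$ in $C^q$.

*Step 1: making the mask holomorphic along the orbit.* For a kernel $k$ with Gaussian decay and a smooth function $\beta$ on $M$, one of which is scalar, write
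$$
(k\star\beta)(z)=\int_{\mathbb R}k(t)\,\beta(\varphi_{-t}z)\,dt.
$$
The derivatives of $\varphi_t$ of each fixed order grow at most exponentially in $|t|$. Hence $k\star\beta$ is smooth, and
$$
\|k\star\beta\|_{C^q}\le C_q\|\beta\|_{C^q}\int_{\mathbb R}|k(t)|e^{C_q|t|}dt. \tag{15}
$$
Along the orbit, we have
$$
(k\star\beta)(z_t)=\int_{\mathbb R}k(t-s)\,\beta(z_s)\,ds. \tag{16}
$$
Let $g_0=\Gamma\star\bar g$, where $\Gamma$ is a centered Gaussian density. As its variance tends to zero, $g_0\to\bar g$ in $C^q$. By (16), $g_0(z_t)$ extends to an entire function bounded on every horizontal strip. We fix $g_0$ and approximate it.

*Step 2: a small bump.* Let $T\to\infty$ through the integers in Lemma 1. With $B$ from Lemma 3, put
$$
\eta=e^{-C_0T},\qquad N=\Bigl\lfloor\frac T{2\log(2B)}\Bigr\rfloor,\qquad Y=(2B)^{1+2C_0(q+1)}.
$$
The number $Y$ does not depend on $T$, and
$$
(2B)^N\le e^{T/2},\qquad \eta\le e^{-T},\qquad \eta^{-1}\le(2B)^{2C_0(N+1)}. \tag{17}
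$$
Below, $C$ denotes constants independent of $T$.

Since $Z(z_0)\ne0$, there is a flow box with coordinates $(s,\zeta)$ in which $Z=\partial_s$ and $z_0=(0,0)$. Choose a smooth function $\chi\ge0$ supported in the unit ball, with $\int\chi(s,0)ds=1$. Set
$$
\beta(s,\zeta)=\frac1{c\eta}\,\chi\Bigl(\frac s{c\eta},\frac\zeta{c\eta}\Bigr),
$$
and extend it by zero. Here $c\in(0,1]$ is fixed so that, for large $T$, the support lies in the open ball of radius $\eta$ about $z_0$. Then $\|\beta\|_{C^q}\le C\eta^{-q-1}$.

For large $T$, the nonnegative function $b(t)=\beta(z_t)$ satisfies
$$
\int_{-\eta}^{\eta}b=1,\qquad b(t)=0\ \ (\eta<|t|\le T),\qquad \sup_{t\in\mathbb R}\int_t^{t+1}b\le C. \tag{18}
$$
The first property is the normalization of $\chi$. The second follows from nonperiodicity for $|t|\le1$ and from (9) for $|t|\ge1$. The third holds because each passage through the flow box takes a fixed time and contributes at most $2\max\chi$ to the integral.

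*Step 3: the perturbation.* Define
$$
\tilde k(t)=k_N(t+iY)+\overline{k_N(\bar t+iY)}.
$$
This function is holomorphic for $|\operatorname{Im}t|<Y+1/2$ and real on the real axis. Choose $R>0$, independently of $T$, so large that
$$
\bigl\|\bigl(\ell+R^{-1}\mathcal X_{g_0}(-iY)\bigr)^r-\ell^r\bigr\|<\varepsilon. \tag{19}
$$
Put $g=g_0+R\,\tilde k\star\beta$. By (13), (15), (17), and the choice of $Y$,
$$
\|g-g_0\|_{C^q}\le C\Bigl(\frac B{1+Y}\Bigr)^N\eta^{-q-1}\le C\,2^{-N}\to0. \tag{20}
$$

*Step 4: evaluation at complex time.* By (13) and (16), $g(z_t)$ has a bounded holomorphic extension to $|\operatorname{Im}t|<Y+1/2$. The bound may depend on $T$, which Lemma 2 allows. At $\tau=-iY$, we obtain
$$
\frac{\mathcal X_g(-iY)-\mathcal X_{g_0}(-iY)}R\,(v)
=\int_{\mathbb R}b(t)\int_{-\infty}^0e^s\Bigl[k_N(s-t)+\overline{k_N(s-t+2iY)}\Bigr]\cdot v(s)\,ds\,dt. \tag{21}
$$
We estimate three contributions, uniformly in $v$.

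First, by (13) and (18), the conjugate term contributes at most $C(B/(1+2Y))^N$, which tends to zero.

Second, consider the other term for $|t|>T$. For $s\le0$, we have $e^s\le e^{-|t|}e^{|s-t|}$. Thus (13) gives
$$
\int_{-\infty}^0e^s|k_N(s-t)|\,ds\le CB^Ne^{-|t|}.
$$
By (17) and (18), these times contribute at most $CB^Ne^{-T}\le Ce^{-T/2}$.

Third, consider $|t|\le\eta$. Cauchy's estimate and (13) give $|k_N'|\le C(2B)^N$ on the real axis. Replacing $k_N(s-t)$ by $k_N(s)$ therefore causes an error of at most $C\eta(2B)^N\le Ce^{-T/2}$. By (12) and (18), this contribution tends to $\ell(v)$.

It follows that
$$
R^{-1}\mathcal X_g(-iY)\to\ell+R^{-1}\mathcal X_{g_0}(-iY)\quad\text{in }C(V,\mathbb C).
$$
By (19), the real part of $R^{-r}\mathcal X_g(-iY)^r$ is within $\varepsilon$ of $\ell^r$ for large $T$. It belongs to $S(g,O)$ by Lemma 2. Hence $g\in\mathcal G(O,\ell,r,\varepsilon)$, and (20) proves density. □

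### Reduction to a single output

We now assign disjoint ranges of the output to disjoint parts of $\Lambda$. The readout can then select one part at a time.

**Proof of Proposition 2** Write $X=X_g$. The set $\Lambda$ is infinite by Lemma 1, so there are pairwise disjoint open sets $O_1,O_2,\dots$ that meet it. Let $(f_j)$ be a sequence in $C(V)$ every tail of which is dense.

Since $S(g,O_j)=C(V)$, there are disjoint finite index sets $I_j\subset\mathbb N$, distinct points $z^{(i)}\in O_j\cap\Lambda$ for $i\in I_j$, and finitely many coefficients $\alpha_{ir}$ for each $i$, such that
$$
\Bigl\|f_j-\sum_{i\in I_j}\sum_r\alpha_{ir}X(z^{(i)})^r\Bigr\|<\frac1j. \tag{22}
$$
We number the points so that the sets $I_j$ partition $\mathbb N$. Choose pairwise disjoint open neighborhoods $B_i\subset O_j$ of $z^{(i)}$. By continuity of $X$, we can make them so small that (22) remains true when each $X(z^{(i)})^r$ is replaced by any probability average of $X(z)^r$ over $B_i$.

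Choose smooth functions $\chi_i,\psi_i$ supported in $B_i$ with
$$
0\le\psi_i\le\frac1{4R_0},\qquad\psi_i(z^{(i)})>0,\qquad\chi_i=1\ \text{ on }\operatorname{supp}\psi_i.
$$
Choose $c_i>0$ with $c_{i+1}\le c_i/2$ and $c_i(\|\chi_i\|_{C^i}+\|\psi_i\|_{C^i})\le2^{-i}$. Then
$$
h_0=\sum_ic_i\chi_i,\qquad h_1=\sum_ic_i\psi_i
$$
are smooth. Where $\psi_i>0$, the output equals $c_i(1+\psi_ix)$ and lies in $J_i=[3c_i/4,5c_i/4]$. Each $J_i$ has positive distance from the union of the others.

Let $\mathcal S$ be the closure of the linear space of functionals (7). It contains the constants. By the Weierstrass approximation theorem, it also contains $\Phi_\theta$ for every continuous $\theta:\mathbb R\to\mathbb R$.

Given $i$ and $r\ge1$, choose a continuous $\theta$ that equals $(y/c_i-1)^r$ on $J_i$ and vanishes on the other intervals. Then
$$
\Phi_\theta=\int_M\psi_i(z)^rX(z)^r\,d\mu(z)+\int_{\{h_1=0\}}\theta(h_0(z))\,d\mu(z).
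$$
The last term does not depend on the input. Moreover, $\int\psi_i^r\,d\mu>0$ because $z^{(i)}\in\Lambda$. Hence $\mathcal S$ contains
$$
\frac{\int\psi_i^r\,X^r\,d\mu}{\int\psi_i^r\,d\mu},
$$
which is a probability average of $X(z)^r$ over $B_i$. By (22), $\operatorname{dist}(f_j,\mathcal S)<1/j$ for every $j$. Therefore $\mathcal S=C(V)$. □

This completes the proof of Theorem 2. The mask is generic, whereas the scalar output is designed. If the whole state is observed, no output design is needed, because $p(h_0(z)+h_1(z)x)$ can be uniformly approximated by polynomials in the state coordinates.

### Smallest state dimension

Suppose that, under some constant input, reservoir (1) has a mixing invariant probability measure. We call this measure a *mixing steady state*. It describes a resting ensemble to which every subensemble relaxes. A point mass at an equilibrium is a trivial example.

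We use two known facts. First, the two-dimensional torus carries a smooth flow that preserves a smooth area form and is mixing with respect to the normalized area [21,22]. Second, every continuous flow on a compact surface has zero topological entropy [23].

**Theorem 3**

1. *Suppose that reservoir (1) on $\Omega\subset\mathbb R^d$ is ensemble universal with respect to $\lambda$ and has a mixing steady state $\pi\ll\lambda$. Then $\pi$ is not a point mass, and $d\ge3$.*
2. *For every $d\ge3$, there is a smooth single-output reservoir on a compact set $\Omega\subset\mathbb R^d$ with nonempty interior that has a mixing steady state $\pi$ and is ensemble universal with respect to $\mathrm{Leb}|_\Omega+\pi$. Under the corresponding constant input, its topological entropy is zero.*

**Proof of Theorem 3** For the first assertion, an invariant point mass contradicts Theorem 1 with $\nu=\pi$. Suppose that $d\le2$. By ergodicity and Poincaré recurrence, some recurrent point of $\operatorname{supp}\pi$ has a forward orbit dense in that support. By Poincaré–Bendixson theory, a recurrent point on the line or in the plane is stationary or periodic. Thus the flow at some positive time is the identity on $\operatorname{supp}\pi$. As in Lemma 1, mixing forces $\pi$ to be a point mass, a contradiction.

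For the second assertion, translate the input so that $0\in A$. Apply Theorem 2 to the mixing torus flow, with normalized area $\mu$. Embed $\mathbb T^2\times[-R_0,R_0]$ in $\mathbb R^3$ as a shell around a torus. The formulas in (5) are defined on a slightly larger shell, so a cutoff extends the vector field and output smoothly to $\mathbb R^3$.

Under zero input, $\pi=\mu\otimes\delta_0$ is a mixing steady state. The projection of $\mathrm{Leb}|_\Omega+\pi$ to the torus is absolutely continuous with respect to $\mu$, so Theorem 2 gives universality. All nonwandering points under zero input lie on the torus $x=0$. The topological entropy is therefore zero.

For $d>3$, append $d-3$ variables in $[-1,1]$, each satisfying $\dot\xi_j=-\xi_j$. □

The lower bound uses the mixing steady state. Without that hypothesis, we do not exclude planar examples.

### Finite ensembles, measurement noise, and single runs

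The expectation in Definition 1 can be replaced by a finite average of noisy measurements. If only a moving average of the target is required, one trajectory is enough.

**Corollary 1** *Take a reservoir and an initial distribution as in Theorem 2. Let $f\in C(V)$ and $\varepsilon>0$.*

1. *Suppose that independent copies $y_1,y_2,\dots$ are measured with additive errors $\omega_1,\omega_2,\dots$. The errors are independent of each other and of the states, and have a fixed distribution with finite moments of all orders. Then there is a polynomial $\tilde p$ such that, for all large $J$,*
$$
\limsup_{t\to\infty}\sup_{u\in U}\ \mathbb E\Bigl|f(u_t)-\frac1J\sum_{j=1}^J\tilde p(y_j(t)+\omega_j)\Bigr|^2<\varepsilon^2.
$$
2. *There is a polynomial $p$ such that, for all large $L$, a single noiseless copy satisfies*
$$
\limsup_{t\to\infty}\sup_{u\in U}\ \mathbb E\Bigl|\frac1L\int_t^{t+L}\bigl(f(u_s)-p(y(s))\bigr)ds\Bigr|^2<\varepsilon^2.
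$$

**Proof of Corollary 1** Choose $p$ with $\|f-\Phi_p\|<\varepsilon/2$.

For the first assertion, consider the map $\tilde p\mapsto\mathbb E\,\tilde p(\cdot+\omega_1)$ on polynomials of degree at most $\deg p$. It is triangular with unit diagonal, so some $\tilde p$ is mapped to $p$. The bias is then eventually below $\varepsilon/2$. Since $y$ is bounded, the variance is at most $C/J$, uniformly in $u$ and $t$.

For the second assertion, put
$$
Q_v(z)=p\bigl(h_0(z)+h_1(z)X_g(z)(v)\bigr)-\Phi_p(v).
$$
These functions have zero $\mu$-mean and form a compact subset of $C(M)$. Mixing therefore gives
$$
c(s):=\sup_{v,v'\in V}\Bigl|\int Q_v\,(Q_{v'}\circ\varphi_s)\,d\mu\Bigr|\to0\qquad(s\to\infty).
$$
Consequently, the function
$$
z\mapsto\Bigl(\frac1L\int_0^LQ_{u_{t+s}}(\varphi_sz)\,ds\Bigr)^2 \tag{23}
$$
has $\mu$-integral at most $\frac2L\int_0^Lc(s)\,ds$. This is below $\varepsilon^2/4$ for large $L$.

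For fixed $L$, the functions (23) depend continuously on $u_{t+L}\in V$ and thus form a compact subset of $C(M)$. As $t\to\infty$, their expectations at $z(t)$ approach their $\mu$-integrals uniformly. Equation (8) and the triangle inequality complete the proof. □

## Conclusion

We studied fixed differential equations whose polynomial readout is averaged over an ensemble and must work for every permitted initial distribution. Such a reservoir can be universal only if it is sensitive to its initial state under every input. In the other direction, every smooth flow on a compact manifold with a nontrivial mixing measure yields a universal reservoir after one leaky integrator, a generic mask, and a suitable scalar output are attached. Three state variables suffice, and this number is minimal when a mixing steady state is among the permitted ensembles. For ensemble RC, these results give a precise form to the connection between chaos and universality suggested in [8].

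The results are qualitative. They do not bound the readout degree, ensemble size, or washout time, and they do not decide whether a particular elementary mask is universal. They also leave open the corresponding existence question for reservoirs in which the input acts directly on the chaotic variables.

## References

1. Jaeger, H. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148 (2001).
2. Maass, W., Natschläger, T. & Markram, H. Real-time computing without stable states: A new framework for neural computation based on perturbations. *Neural Comput.* **14**, 2531–2560 (2002).
3. Tanaka, G. *et al.* Recent advances in physical reservoir computing: A review. *Neural Netw.* **115**, 100–123 (2019).
4. Boyd, S. & Chua, L. O. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* **32**, 1150–1161 (1985).
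5. Grigoryeva, L. & Ortega, J.-P. Echo state networks are universal. *Neural Netw.* **108**, 495–508 (2018).
6. Ehlers, P. J., Nurdin, H. I. & Soh, D. Stochastic reservoir computers. *Nat. Commun.* **16** (2025).
7. Ehlers, P. J. *et al.* A single atom in front of a mirror is a universal reservoir computer. arXiv:2608.10382 (2026).
8. Sugiura, S., Ariizumi, R., Asai, T. & Azuma, S. Existence of reservoir with finite-dimensional output for universal reservoir computing. *Sci. Rep.* **14**, 8448 (2024).
9. Sugiura, S., Ariizumi, R., Asai, T. & Azuma, S. Nonessentiality of reservoir's fading memory for universality of reservoir computing. *IEEE Trans. Neural Netw. Learn. Syst.* **35**, 16801 (2024).
10. Sugiura, S., Ariizumi, R., Asai, T. & Azuma, S. Necessary and sufficient reservoir condition for universal reservoir computing. *Mathematics* **13**, 3440 (2025).
11. Roig, A., Muñoz, M. A. & Morales, G. B. Driven criticality links universal computation and optimal representations. arXiv:2607.21232 (2026).
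12. Nakamura, Y., Kubota, T., Imai, Y., Tsunegi, S., Notsu, H. & Nakajima, K. Ensemble reservoir computing for physical systems. arXiv:2601.21807 (2026).
13. Nakayama, J., Kanno, K. & Uchida, A. Laser dynamical reservoir computing with consistency: An approach of a chaos mask signal. *Opt. Express* **24**, 8679–8692 (2016).
14. Lin, V. Ya. & Pinkus, A. Fundamentality of ridge functions. *J. Approx. Theory* **75**, 295–311 (1993).
15. Gonon, L., Grigoryeva, L. & Ortega, J.-P. Infinite-dimensional reservoir computing. *Neural Netw.* **179**, 106486 (2024).
16. Takens, F. Detecting strange attractors in turbulence. *Lecture Notes in Math.* **898**, 366–381 (1981).
17. Aizenberg, L. *Carleman's Formulas in Complex Analysis* (Kluwer, 1993).
18. DeVore, R. A., Howard, R. & Micchelli, C. Optimal nonlinear approximation. *Manuscripta Math.* **63**, 469–478 (1989).
19. Tucker, W. A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.* **2**, 53–117 (2002).
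20. Luzzatto, S., Melbourne, I. & Paccaut, F. The Lorenz attractor is mixing. *Commun. Math. Phys.* **260**, 393–401 (2005).
21. Kochergin, A. V. On mixing in special flows over a shifting of segments and in smooth flows on surfaces. *Mat. Sb.* **96(138)**, 471–502 (1975).
22. Fayad, B., Forni, G. & Kanigowski, A. Lebesgue spectrum of countable multiplicity for conservative flows on the torus. *J. Amer. Math. Soc.* **34**, 747–813 (2021).
23. Young, L.-S. Entropy of continuous flows on compact 2-manifolds. *Topology* **16**, 469–471 (1977).
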